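# How many defiers can hide in groups? The phase transition for local average treatment effects under repeated encouragement

Claude

*Autonomous unpublished manuscript*

**Abstract.** With iid data, a small share of defiers can reverse the sign of the local average treatment effect (LATE) without changing the distribution of the data (Zhu, 2021). This paper asks how many repeated observations are needed to expose them. The data come in groups of size $m$, and the instrument moves each group in a single unknown direction. For $m=1$ this restricts nothing.

We find the boundary of the phase transition in closed form for every $m$. If the first stage is $k$, the largest share of defiers that can imitate a monotone population is asymptotic to $0.439\ldots\times(1-k)/m^2$. Generic methods for mixtures resolve only $1/m$. We also find the boundary up to constants for every number of groups and every true share of defiers, and give one confidence set that attains it. This reveals a second transition. The order $1/m^2$ survives only exponentially small violations of monotonicity: a true share of $m^{-10}$ already moves the boundary to $1/(m\log m)$.

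## 1 Introduction

An instrumental variables (IV) coefficient is read as a LATE on the strength of the monotonicity condition, which excludes defiers. The condition is hard to check because each person responds to the instrument only once. We consider a setting without covariates in which responses are observed $m$ times.

There are $n$ groups of $m$ units. A group can be a site, a covariate cell, or one person encouraged on $m$ occasions without carry-over. Unit $j$ of group $i$ has potential outcomes $Y_{ij}(d)\in[0,1]$ and potential treatments $D_{ij}(z)\in\{0,1\}$. We observe $Z_{ij}$, $D_{ij}=D_{ij}(Z_{ij})$ and $Y_{ij}=Y_{ij}(D_{ij})$.

**Assumption 1.** Each group independently draws a distribution $F_i$ from a common law $\theta$. Given $F_i$, the vectors $(Y_{ij}(1),Y_{ij}(0),D_{ij}(1),D_{ij}(0))$, $j\le m$, are iid from $F_i$. The $Z_{ij}$ are iid Bernoulli$(p)$ and independent of all of these, with $p\in(0,1)$ known.

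Let $b_i$ and $c_i$ be the probabilities under $F_i$ of a complier ($D(1)>D(0)$) and a defier ($D(1)<D(0)$).

**Assumption 2.** $b_ic_i=0$ almost surely.

The direction may thus differ across groups, and it is not observed. When $m=1$, Assumption 2 is no restriction, since every $F_i$ can be a point mass. That case is the model of Zhu (2021). Some condition of this kind is needed for groups to be useful, because otherwise every group could be a copy of the whole population.

Write $b=Eb_i$ and $c=Ec_i$. Let $k_1=P(D=1\mid Z=1)$, $k_2=P(D=1\mid Z=0)$, and $k=k_1-k_2=b-c>0$. Let $\beta$ be the population IV coefficient, so that $k\beta$ is the intent-to-treat effect. If $\mu_1$ and $\mu_2$ are the average effects of compliers and defiers, then (Angrist, Imbens and Rubin, 1996)
$$b\mu_1=k\beta+c\mu_2. \tag{1}$$

We address three questions.

- When can a procedure that allows for defiers still report the sign of $\mu_1$ if there happen to be none?
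- How does the answer change if there are in fact a few defiers, or if $n$ is not very large?
- How far from $\beta$ can undetectable defiers move $\mu_1$?

### 1.1 Background and summary of main results

Suppose the researcher allows a share $c\le\eta$ of defiers. For $m=1$, binary outcomes and small $\eta$, Zhu (2021) locates a phase transition at $k|\beta|=\eta$. Below it the sign of $\mu_1$ cannot be learned, even when monotonicity is true. Apart from nearly one-sided noncompliance, the data cannot replace $\eta$ by anything smaller.

Groups do not remove the problem at once. Let $m=2$. In one population, three quarters of the groups have first stage $0$ and the rest have first stage $1$. In another, three quarters have first stage $1/2$ and the rest have $-1/2$. The first two moments agree, and the populations can be made to generate identical data. The first is monotone, while the second contains 12.5% defiers.

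How fast does this hidden share fall with $m$? Estimating each group's first stage suggests $m^{-1/2}$. Optimal estimation of the distribution of first stages suggests $m^{-1}$. The answer is $m^{-2}$. Theorems 1 and 2 show that, for $\beta<0$ and every $m$, the transition occurs exactly at
$$k|\beta|=\min\Big\{\eta,\;H_m\Big(1-k,\tfrac{k(1+\beta)}2\Big)\Big\}.$$
The function $H_m$ is given in (2), and the second term is asymptotic to $0.439\ldots\times(1-k)/m^2$.

Theorem 3 treats all $n$ and $m$ and allows the true population to contain defiers. Under monotonicity and with no bound $\eta$, the boundary has order
$$n^{-1/2}+m^{-2}+(m\log^3n)^{-1/2}.$$
When the true share of defiers is small but positive, the boundary depends on its *logarithm*. A violation far too small to affect the sign can therefore make the sign much harder to learn.

Theorem 4 gives the exact extremes of $\mu_1$ and $c$ that are compatible with data that look monotone.

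### 1.2 Related literature

The LATE framework is due to Imbens and Angrist (1994). The question of whether a confidence set for the sign can be valid with defiers and informative without them is Zhu's (2021). Bounds and sensitivity analyses with defiers include Huber, Laffers and Mellace (2017), Noack (2021) and Picchetti (2026). Tests of monotonicity are studied by Kitagawa (2015) and, in finite populations, by Chen, Roth and Spiess (2026). These papers do not use repeated observations.

Assumption 2 is the weak monotonicity of Kolesár (2013) and Słoczyński (2020), with the group as the covariate. Carr (2026) obtains root-$n$ inference under it, given a uniformly consistent first stage and a margin condition. Neither is available here.

Kline and Walters (2019) identify moments from ensembles of small experiments and compute bounds on the share of discriminating jobs by linear programming. For binomial mixtures, the mixing distribution can be learned in Wasserstein distance at rate $1/m$ when $m\lesssim\log n$, and at rate $(m\log n)^{-1/2}$ for moderately larger $m$ (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Kania, Wasserman and Balakrishnan (2025) show that worst-case testing is no easier. To our knowledge these are the best guarantees that existing work implies for the share of defiers. Under monotonicity we improve on them by the factor $\min\{m,\log n\}$ and show that no further improvement is possible.

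The tools have a long history. The polynomial in Lemma 1 is a Chebyshev–Markov extremal polynomial (Achieser, 1956), and the duality with moment problems is classical (Karlin and Studden, 1966). For $m=2$ the lemma reduces to a bound of Scarf (1958). Polynomial estimators with moment-matching lower bounds come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). Related ideas appear in tests of positivity (Juditsky and Nemirovski, 2002), tolerant testing (Canonne et al., 2022; Kania, Manole, Wasserman and Balakrishnan, 2025) and panel logit models (Davezies, D'Haultfœuille and Laage, 2021). The contributions here are the exact boundary and its sharp dependence on $n$ and on the true violation.

## 2 Learning the sign of LATE

Let $\Theta(\eta)$ be the set of all $\theta$ that satisfy Assumptions 1 and 2 with $k>0$ and $c\le\eta$. Let $\Theta(\eta;k,\beta)$ be the subset with given $k$ and $\beta$. Two values of $\theta$ are *equivalent* if they give the data the same distribution.

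Fix $\alpha\in(0,1/3)$. A data-dependent set $CS\subset\{-1,0,1\}$ is *valid over* $\Theta(\eta)$ if
$$\inf_{\theta\in\Theta(\eta)}P_\theta\big(\operatorname{sign}(\mu_1(\theta))\in CS\big)\ge1-\alpha .$$
We state the results for $\beta<0$. Replacing $Y$ by $1-Y$ gives the other case.

### 2.1 Exact boundary when monotonicity holds: $c=0$

For $u,v>0$ define
$$H_m(u,v)=\max_{0<s\le\operatorname{arsinh}1}\left[\frac{\cosh^2((m-1)s)\,\coth^2s}{u}+\frac{\sinh^2((m-1)s)}{v}\right]^{-1}. \tag{2}$$
For example, $H_1=u/2$ and $H_2=(\sqrt{v(u+v)}-v)/2$. Let $\lambda=\max_{y>0}y/\cosh y=0.6627\ldots$, the Laplace limit constant. Lemma 1 in the appendix shows that
$$H_m(u,v)\le\frac{\lambda^2u}{(m-1)^2}\quad(m\ge2),\qquad \lim_{m\to\infty}m^2H_m(u,v)=\lambda^2u. \tag{3}$$

For $k\in(0,1)$, $\beta\in(-1,1)$ and $\eta\in[0,1]$, put
$$H^{\pm}=H_m\Big(1-k,\tfrac{k(1\pm\beta)}2\Big),\qquad \tau_*=\min\{\eta,H^+\}.$$

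**Theorem 1.** *Let $m\ge1$.*

1. *If $\theta\in\Theta(0;k,\beta)$ and $\tilde\theta\in\Theta(\eta)$ are equivalent, then $b(\tilde\theta)\mu_1(\tilde\theta)\le k\beta+\tau_*$.*
2. *There is a $\theta\in\Theta(0;k,\beta)$ with binary outcomes such that, for every $\tau\in[0,\tau_*]$, some equivalent $\tilde\theta\in\Theta(\eta)$ has $c(\tilde\theta)=\tau$ and $b(\tilde\theta)\mu_1(\tilde\theta)=k\beta+\tau$.*

The order $m^{-2}$ has a simple explanation. Under Assumption 2, $c$ is the mean of the negative part of the group first stage. The data reveal the mean of any polynomial of degree $m$ in that first stage. To bound $c$ we need a polynomial that dominates the negative part and is small on $[0,1]$. It may be very large on $[-1,0)$, where a monotone population has no mass. Zero is then an endpoint of the relevant interval, and near an endpoint polynomials resolve distances of order $m^{-2}$.

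**Theorem 2 (Phase transition).** *Fix $m$, $k$, $\eta$ and $\beta<0$.*

1. *If $k|\beta|>\tau_*$, there is a confidence set that is valid over $\Theta(\eta)$ for every $n$ and satisfies*
$$\lim_{n\to\infty}\ \inf_{\theta\in\Theta(0;k,\beta)}P_\theta(CS=\{-1\})=1.$$
2. *If $k|\beta|\le\tau_*$, there is a $\theta\in\Theta(0;k,\beta)$ such that $P_\theta(CS=\{-1\})\le\alpha$ for every $n$ and every $CS$ valid over $\Theta(\eta)$. If $k|\beta|<\tau_*$, then also $P_\theta(\{-1,1\}\subset CS)\ge1-2\alpha$.*

For $m=1$ and $\eta\le(1-k)/2$, the boundary is Zhu's $k|\beta|=\eta$. Once $H^+<k|\beta|$, the researcher can take $\eta=1$, and no prior bound on defiers is needed.

Part 2 concerns a least favorable monotone population. Other monotone populations can be easier. For instance, if $m\ge2$ and all groups have the same first stage, the data reveal that its variance is zero.

**Remark 1.** The construction in Theorem 1(2) has two further properties, both shown in its proof. It works under any rule for assigning the instrument, including rules that adapt to earlier observations. It can also match prescribed values of $k_1$ and $k_2$ whenever $(m-1)^2\min\{k_2,1-k_1\}\ge1.44(1-k)$. In that case, knowing $k_1$ and $k_2$ separately does not move the boundary.

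Table 1 evaluates $H^+$ at the values that Zhu (2021) reports for the study of Angrist and Evans (1998): $k=0.0548$ and $\beta=-0.095$, so that $k|\beta|=0.52\%$. That study has no repeated encouragement, so this is only a calibration.

**Table 1: The boundary $H^+$ at $k=0.0548$, $\beta=-0.095$**

| $m$ | 2 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|
| $H^+$ | 6.5% | 3.0% | 1.3% | 0.57% | 0.46% |

With no bound on defiers and enough groups, groups of nine suffice to learn the sign at every monotone population with these parameters. Groups of eight do not.

### 2.2 What about finite $n$ and $c\approx0$?

The polynomial behind Theorem 2 is exponentially large on negative values. This makes it noisy and sensitive to a few true defiers. We now determine how much of this is unavoidable.

The confidence set must still be valid over $\Theta(\eta)$. It should now be informative over $\Theta(\eta_0)$, where $0\le\eta_0\le\eta\le1$. For $n\ge3$ define
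$$L=\min\{m,\log n\},\qquad\sigma=\sqrt{mL},\qquad \ell=\min\Big\{L,\ \log\Big(e+\frac1{\sigma\eta_0}\Big)\Big\},$$
with $\ell=L$ if $\eta_0=0$, and
$$R=\frac1{\sqrt n}+\min\Big\{\eta,\ \eta_0+\frac1{\sigma\ell}\Big\}.$$

**Theorem 3.** *The following hold for all $m\ge1$, $n\ge3$ and $\eta\in[0,1]$.*

1. *There is a confidence set, valid over $\Theta(\eta)$ and depending only on $(m,n,\eta,\alpha,p)$, such that for every $\eta_0\le\eta$,*
$$P_\theta(CS=\{-1\})\ge1-\alpha\quad\text{for all }\theta\in\Theta(\eta_0)\text{ with }k\beta\le-C_1R.$$
*The constant $C_1$ depends only on $(\alpha,p)$.*
2. *Let $0<k_2<k_1<1$, $\eta_0\le\eta$ and $-C_2R\le k\beta<0$, where $C_2>0$ depends only on $(\alpha,k_1,k_2)$. There is a $\theta\in\Theta(\eta_0;k,\beta)$, with binary outcomes and these values of $k_1$ and $k_2$, such that $P_\theta(CS=\{-1\})\le2\alpha$ for every $CS$ valid over $\Theta(\eta)$.*

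The confidence set in part 1 does not use $\eta_0$, so it adapts to the true size of the violation. We have not optimized the constants, and those in the proof are too large for practical use. Table 2 lists some cases.

**Table 2: Order of the boundary for $k|\beta|$ when $\eta=1$ and $\log n\ge m$**

| True share $\eta_0$ | $0$ or $e^{-m}$ | $e^{-\sqrt m}$ | $m^{-a}$, fixed $a>1$ | $\eta_0\ge1/m$ |
|---|---|---|---|---|
| $R$ | $m^{-2}$ | $m^{-3/2}$ | $1/(m\log m)$ | $\eta_0$ |

Take $k|\beta|=m^{-3/2}$ with $m$ large and $\log n\geq m$. The sign can be learned at every monotone population. Now let the truth contain a share $m^{-10}$ of defiers. By (1), their effect on $\mu_1$ is negligible relative to $\beta$. Nevertheless, at some such populations no valid procedure can report the sign, however large $n$ is. The few true defiers make the data indistinguishable from those of a population with many more.

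## 3 Learning the magnitude of LATE and the share of defiers

The extremal problem behind Theorem 1 also determines how misleading data that look monotone can be about the size of the effect.

**Theorem 4.** *Fix $m\ge1$, $k\in(0,1)$ and $\beta\in(-1,1)$. Over all equivalent pairs $\theta\in\Theta(0;k,\beta)$ and $\tilde\theta\in\Theta(1)$,*
$$\max c(\tilde\theta)=H_m(1-k,k),\qquad \min\mu_1(\tilde\theta)=\frac{k\beta-H^-}{k+H^-},\qquad\max\mu_1(\tilde\theta)=\frac{k\beta+H^+}{k+H^+}.$$

Suppose the distribution of the grouped data is compatible with monotonicity and $m\ge2$. By (3),
$$c\le\frac{0.44\,(1-k)}{(m-1)^2},\qquad|\mu_1-\beta|\le\frac{0.44\,(1+|\beta|)(1-k)}{k\,(m-1)^2}.$$
Under Assumption 2, the testable implications of monotonicity therefore imply monotonicity itself, up to a share of order $m^{-2}$.

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Angrist, J. D. and Evans, W. N. (1998). Children and their parents' labor supply: Evidence from exogenous variation in family size. *American Economic Review*, 88.

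Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 91.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Carr, T. (2026). Estimating local average treatment effects under weak monotonicity. arXiv:2612.20223.

Chen, J., Roth, J. and Spiess, J. (2026). Testing monotonicity in a finite population. arXiv:2512.25032.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. Working paper.

Huber, M., Laffers, L. and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. *Journal of Applied Econometrics*, 32.

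Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83.

Kline, P. and Walters, C. (2019). Audits as evidence: Experiments, ensembles, and enforcement. arXiv:1907.06622.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

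Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd edition. Wiley.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Słoczyński, T. (2020). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

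Zhu, Y. (2021). Phase transition of the monotonicity assumption in learning local average treatment effects. arXiv:2103.13369.

## A Proofs

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Two finite measures *match to degree $N$* if they give the same integral to every polynomial of degree at most $N$. Let
$$S_{ij}=\frac{(Z_{ij}-p)D_{ij}}{p(1-p)},\qquad O_{ij}=\frac{(Z_{ij}-p)Y_{ij}}{p(1-p)}.$$
Both are bounded in absolute value by $M=1/\min\{p,1-p\}$. Given $F_i$, their means are the group's first stage $\xi_i=b_i-c_i$ and its intent-to-treat effect $\rho_i$. We have $E\xi_i=k$ and $E\rho_i=k\beta$. By Assumption 2, $c=E(\xi_i)_-$.

### A.1 Proofs of Theorems 1 and 2

We begin with two auxiliary results.

**Lemma 1.** *Let $m\ge1$, $u,v>0$ and $H=H_m(u,v)$. Let $s_*$ attain the maximum in (2), and put $t=\sinh^2s_*\in(0,1]$.*

1. *There are a polynomial $q$ of degree at most $m$ and constants $\kappa_0,\kappa_1\ge0$ with $\kappa_0u+\kappa_1v=H$ such that*
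$$q(z)\ge z_-\ \text{ on }[-1,1],\qquad q(z)\le\kappa_0(1-z)+\kappa_1z\ \text{ on }[0,1].$$
2. *There are finitely supported nonnegative measures $\nu$ on $[0,1]$ and $\tilde\nu$ on $\{-t\}\cup[0,1]$ that match to degree $m$ and satisfy*
$$\int(1-z)\,d\nu=u,\qquad\int z\,d\nu=v,\qquad\int z_-\,d\tilde\nu=H.$$
3. *The relations (3) hold, and $H_m(\frac12,\frac12)\ge1/(14m^2)$. If $m\ge2$, then $(m-1)s_*\le1.2$.*

*Proof.* Put $r=m-1$, $A(s)=\cosh(rs)\coth s$ and $B(s)=\sinh(rs)$. The maximum in (2) is attained because $A(s)\to\infty$ as $s\to0$. Write $A_*=A(s_*)$ and $B_*=B(s_*)$, and set $g_*=uB_*/(vA_*)$. Since $1/H=A_*^2/u+B_*^2/v$,
$$A_*+g_*B_*=\frac{u}{A_*H},\qquad u+g_*^2v=\frac{u^2}{A_*^2H}. \tag{4}$$

**Step 1: the polynomial.** For real $g$ define $q_g$ by
$$q_g(\sin^2\phi)=(\cos r\phi\,\cos\phi-g\sin r\phi\,\sin\phi)^2.$$
The expression in parentheses equals $\frac{1+g}2\cos m\phi+\frac{1-g}2\cos(m-2)\phi$. This is an even or odd polynomial in $\cos\phi$ of degree at most $m$. Hence $q_g$ is a polynomial of degree at most $m$, and the identity holds for complex $\phi$. The Cauchy–Schwarz inequality gives
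$$0\le q_g(z)\le1-z+g^2z\qquad(0\le z\le1), \tag{5}$$
and taking $\phi=is$ gives
$$q_g(-\sinh^2s)=\sinh^2s\,\big(A(s)+gB(s)\big)^2. \tag{6}$$

On $(0,\infty)$, $A$ is a product of log-convex functions and $B$ is convex. So $A+g_*B$ is convex. Its derivative at $s_*$ is $u/(2A_*)$ times the derivative of $A^2/u+B^2/v$. That derivative is zero if $s_*$ is interior, and nonpositive if $s_*=\operatorname{arsinh}1$. In both cases $s_*$ minimizes $A+g_*B$ on $(0,\operatorname{arsinh}1]$.

Take $\kappa_0=(A_*+g_*B_*)^{-2}$, $\kappa_1=g_*^2\kappa_0$ and $q=\kappa_0q_{g_*}$. Part 1 follows from (4), (5) and (6).

**Step 2: the measures.** Let $\delta_z$ be the unit mass at $z$. If $m=1$, then $t=1$ and $H=u/2$. Take $\nu=u\delta_0+v\delta_1$ and $\tilde\nu=\frac u2\delta_{-1}+(\frac u2+v)\delta_1$.

Let $m\ge2$, so that $g_*>0$. Let $\psi(\phi)$ be the argument of $\cos\phi+ig_*\sin\phi$. For $z=\sin^2\phi$,
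$$q_{g_*}(z)=(1-z+g_*^2z)\cos^2\big(r\phi+\psi(\phi)\big).$$
As $\phi$ runs over $[0,\pi/2]$, the phase $r\phi+\psi(\phi)$ increases from $0$ to $m\pi/2$. So there are points $0=z_0<\dots<z_m=1$ at which $q_{g_*}$ equals the upper bound in (5) for even indices and zero for odd indices.

Let $\mathcal L_0,\dots,\mathcal L_m$ be the Lagrange basis for these points. The sign of $\mathcal L_l(-t)$ is $(-1)^l$. Define
$$\nu=\frac Ht\sum_{l\text{ even}}|\mathcal L_l(-t)|\,\delta_{z_l},\qquad\tilde\nu=\frac Ht\Big(\delta_{-t}+\sum_{l\text{ odd}}|\mathcal L_l(-t)|\,\delta_{z_l}\Big).$$
By the interpolation formula these measures match to degree $m$. Clearly $\int z_-\,d\tilde\nu=H$. Integrating $q_{g_*}$ against both and using (6) gives
$$\int(1-z+g_*^2z)\,d\nu=H/\kappa_0=u+g_*^2v. \tag{7}$$

Next let $\dot q=\partial q_g/\partial g$ at $g_*$, again a polynomial of degree at most $m$. The bounds (5) hold for every $g$, and at $z_l$ one of them is an equality when $g=g_*$. Hence $\dot q(z_l)=2g_*z_l$ for even $l$ and $\dot q(z_l)=0$ for odd $l$. Integrating $\dot q$ against both measures and using (6) and (4),
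$$2g_*\int z\,d\nu=2H(A_*+g_*B_*)B_*=2uB_*/A_*=2g_*v.$$
Thus $\int z\,d\nu=v$, and (7) gives $\int(1-z)\,d\nu=u$.

**Step 3: the bounds.** For $m\ge2$, dropping the second term in (2) and using $\tanh s\le s$ gives $H\le u\lambda^2/r^2$. Evaluating (2) at $s=y/r$, where $y$ maximizes $y/\cosh y$, gives the limit in (3).

For any $m\ge1$, at $s=1/(2m)$ we have $A\le2m\cosh^2(1/2)$ and $B\le\sinh(1/2)$. So $2(A^2+B^2)\le14m^2$.

Finally, for $m\ge2$, Step 1 gives $A'(s_*)\le0$. This means $r\tanh(rs_*)\le2/\sinh(2s_*)\le1/s_*$. Since $1.2\tanh(1.2)>1$, we get $rs_*\le1.2$. ∎

We now describe the groups used in the lower bounds. Fix $\gamma\in(0,1)$. Let $F^z$ be the group in which every unit has $(Y(0),Y(1))=(0,1)$, and in which the shares of compliers, defiers, always takers and never takers are
$$z_+,\qquad z_-,\qquad\gamma(1-z)-z_-,\qquad(1-\gamma)(1-z)-z_-.$$
This is well defined for $z\in[0,1]$, and for $z=-t$ whenever $t/(1+t)\le\min\{\gamma,1-\gamma\}$. With $\gamma=1/2$ it is defined on all of $[-1,1]$. The group $F^z$ satisfies Assumption 2 and has $\xi=\rho=z$.

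Let $F^\dagger$ be the group made up entirely of compliers with $(Y(0),Y(1))=(1,0)$.

**Lemma 2.** *Suppose $\theta$ and $\tilde\theta$ differ only in that they weight the groups $F^z$ by measures $\nu$ and $\tilde\nu$ that match to degree $m$. Then they are equivalent. This remains true if the instrument is assigned as a function of earlier observations and external randomization.*

*Proof.* Under $F^z$ we have $Y=D$, $P(D=1\mid Z=0)=\gamma(1-z)$ and $P(D=1\mid Z=1)=\gamma(1-z)+z$. These probabilities are affine in $z$. The likelihood of a data set is an assignment factor that does not depend on $\theta$, times one factor for each group. The measure $\nu$ enters each group factor only through the integral of a product of $m$ affine functions of $z$. ∎

**Proof of Theorem 1.**

**Step 1: the upper bound.** Let $x_i=(\xi_i+\rho_i)/2$ and $w_i=(\xi_i-\rho_i)/2$. With $\Delta=Y(1)-Y(0)\in[-1,1]$,
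$$x_i=E_{F_i}\Big[(D(1)-D(0))\frac{1+\Delta}2\Big],\qquad w_i=E_{F_i}\Big[(D(1)-D(0))\frac{1-\Delta}2\Big].$$
In a group without defiers, $x_i,w_i\ge0$ and $x_i+w_i\le1$. In a group without compliers, $x_i,w_i\le0$ and $x_i+w_i\ge-1$. Therefore
$$c=E(x_i)_-+E(w_i)_-,\qquad c\mu_2=E(x_i)_--E(w_i)_-. \tag{8}$$

Apply Lemma 1 with $u=1-k$ and $v=k(1+\beta)/2$, and define
$$Q(x,w)=(1-w)^m\,q\Big(\frac x{1-w}\Big).$$
This is a polynomial of total degree at most $m$.

In a group without compliers, $1-w\ge1$ and $x/(1-w)\in[-1,0]$. So $Q\ge(1-w)^{m-1}x_-\ge x_-$. In a group without defiers and with $w<1$, we have $x/(1-w)\in[0,1]$, and so
$$0\le Q\le(1-w)^{m-1}\big[\kappa_0(1-w-x)+\kappa_1x\big]\le\kappa_0(1-x-w)+\kappa_1x.$$
The outer inequalities extend to $w=1$ by continuity. On $\Theta(0;k,\beta)$ we have $E(1-x_i-w_i)=u$ and $Ex_i=v$. It follows that
$$E(x_i)_-\le EQ(x_i,w_i)\ \text{ on }\Theta(1),\qquad EQ(x_i,w_i)\le H^+\ \text{ on }\Theta(0;k,\beta). \tag{9}$$

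In each monomial of $Q$, replace the factors $x$ and $w$ by $(S_{ij}+O_{ij})/2$ and $(S_{ij}-O_{ij})/2$, using a different unit $j$ for each factor. This gives a bounded statistic $\hat Q_i$ with mean $EQ(x_i,w_i)$. That mean is therefore the same under $\theta$ and $\tilde\theta$, and (9) yields
$$E_{\tilde\theta}(x_i)_-\le H^+. \tag{10}$$
Also $E_{\tilde\theta}(x_i)_-\le c(\tilde\theta)\le\eta$. Equivalent parameters share $k$ and $\beta$, so (1) and (8) give part 1.

**Step 2: attainment.** Take $\nu$ and $\tilde\nu$ from Lemma 1 with the same $u$ and $v$, and let $\gamma=1/2$. Let $\theta$ weight the groups $F^z$ by $\nu$ and put the remaining mass $1-u-v=k(1-\beta)/2$ on $F^\dagger$. Then $c=0$,
$$E\xi_i=v+k(1-\beta)/2=k,\qquad E\rho_i=v-k(1-\beta)/2=k\beta.$$

Define $\theta'$ in the same way from $\tilde\nu$. By Lemma 2 it is equivalent to $\theta$. It has $c=H^+$ and $\mu_2=1$. The mixture $\tilde\theta=(1-\tau/H^+)\theta+(\tau/H^+)\theta'$ proves part 2.

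For Remark 1, take $\gamma=k_2/(1-k)$ instead. Then $P(D=1\mid Z=0)=\gamma u=k_2$. The group $F^{-t}$ is well defined under the stated condition, because $t/(1+t)=\tanh^2s_*\le1.44/(m-1)^2$. ∎

**Proof of Theorem 2.** Let $G_i=O_{i1}+\eta$ if $\eta\le H^+$, and $G_i=O_{i1}+\hat Q_i$ otherwise. By (1), (8) and (9), $EG_i\ge b\mu_1$ throughout $\Theta(\eta)$, and $EG_i\le k\beta+\tau_*$ on $\Theta(0;k,\beta)$.

Let $K$ be a bound on $|G_i|$. Report $\{-1\}$ if $n^{-1}\sum_iG_i<-K/\sqrt{n\alpha}$, and $\{-1,0,1\}$ otherwise. Coverage can fail only if $\mu_1\ge0$. In that case $EG_i\ge0$, and Chebyshev's inequality bounds the probability of failure by $\alpha$. If $k\beta+\tau_*<0$, the same inequality gives the uniform limit in part 1.

For part 2, use Theorem 1(2) with $\tau=k|\beta|$. Then $\mu_1(\tilde\theta)=0$, so $P_\theta(0\in CS)\ge1-\alpha$. If $k|\beta|<\tau_*$, the choice $\tau=\tau_*$ gives $P_\theta(1\in CS)\ge1-\alpha$. Validity at $\theta$ itself gives $P_\theta(-1\in CS)\ge1-\alpha$, and a union bound finishes the proof. This last argument is that of Zhu (2021, Corollary 1). ∎

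### A.2 Proof of Theorem 3, part 1

Let $T_N$ be the Chebyshev polynomial of degree $N$, and let $\|\cdot\|$ be the supremum norm on $[-1,1]$. We use the classical inequalities of Bernstein and V. Markov (see Rivlin, 1990). For $P(z)=\sum_{l\le N}P_lz^l$,
$$|P'(z)|\le\frac{N\|P\|}{\sqrt{1-z^2}}\quad(|z|<1),\qquad|P_l|\le\frac{N^l}{l!}\|P\|. \tag{11}$$

The next lemma trades accuracy on $[0,1]$ against growth on $[-1,0]$.

**Lemma 3.** *For odd $N$ and every integer $1\le h\le N$, there is a polynomial $f_h$ of degree at most $4N$ such that*
$$z_-\le f_h(z)\le\frac{70}{Nh}+3e^hz_-\qquad(|z|\le1).$$

*Proof.* Let $\delta=h/N$ and $y=z(z+\delta)/2\in[-\delta^2/8,1]$. Put $P(z)=\frac12(1+T_N(1-2y))$, which has degree $2N$. For $z\in[-1,1]\setminus(-\delta,0)$ we have $0\le P\le1$.

For $z\in(-\delta,0)$, write $y=-\sinh^2s$ with $s>0$. Then $P=1+\sinh^2(Ns)$ and $s\le\sqrt{|y|}\le\delta/\sqrt8$. Using $N\sinh s\le\sinh(Ns)\le Nse^{Ns}$ gives
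$$N^2|y|\le P\le1+N^2|y|e^h.$$
Here $|y|\le\delta z_-/2$, and $|y|\ge\delta z_-/4$ if $z\ge-\delta/2$. So the function $4P/(Nh)$ lies between $0$ and $4/(Nh)+2e^hz_-$ on $[-1,1]$, and it is at least $z_-$ on $[-\delta/2,0]$.

To cover $[-1,-\delta/2]$ we use a Jackson-type kernel. The even polynomial $(T_N(y)/y)^4$ has degree $4N-4$. Since $|T_N(\sin\phi)|=|\sin N\phi|$, it is at most $\min\{N^4,y^{-4}\}$ on $[-1,1]$, and at least $(2N/\pi)^4$ for $|y|\le1/N$. Let $U/2$ have density proportional to it on $[-1,1]$. Then $EU=0$ and
$$EU^2\le4\cdot\frac{8N/3}{32N^3/\pi^4}\le\frac{33}{N^2}.$$

Let $V(z)=E(U-z-\delta/4)_+$. For $|z|\le1$ the point $z+\delta/4$ lies in the support $[-2,2]$ of $U$. So on $[-1,1]$, $V$ is a nonnegative polynomial of degree at most $4N-2$. By Jensen's inequality, $V(z)\ge z_-/2$ for $z\le-\delta/2$. Since $(U-\delta/4)_+\le U^2/\delta$, we also have $V(z)\le z_-+33/(Nh)$.

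The polynomial $f_h=4P/(Nh)+2V$ has the stated properties. ∎

**Proof of Theorem 3(1).** Here $\lesssim$ hides constants that depend only on $(\alpha,p)$. Bars denote sample averages, and $t_n=\sqrt{3/(n\alpha)}$.

**Step 1: reduction.** Suppose we have a statistic $\hat c$, not depending on $\eta_0$, with the following property. For each $\eta_0\le\eta$ and $\theta\in\Theta(\eta_0)$, with probability at least $1-2\alpha/3$,
$$c\le\hat c\lesssim R. \tag{12}$$
Report $\{-1\}$ if $\bar O+Mt_n+\hat c<0$, and $\{-1,0,1\}$ otherwise.

By Chebyshev's inequality across groups, $|\bar O-k\beta|\le Mt_n$ with probability at least $1-\alpha/3$. When both events hold,
$$b\mu_1\le k\beta+c\le\bar O+Mt_n+\hat c<k\beta+C_1R$$
for a suitable $C_1$. This gives the power claim, and taking $\eta_0=\eta$ gives validity.

If $L<40$, take $\hat c=\eta$. Either $n<e^{40}$, or $m<40$ and $\sigma\ell\le1600$. In both cases $\eta\lesssim R$. Assume from now on that $L\ge40$.

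**Step 2: the statistic.** Let $N$ be the largest odd integer not exceeding $L/40$, so that $N\ge L/120$. Put $d=4N$ and $a=8M\sqrt{d/m}$.

In each group, form $d$ disjoint blocks of $\lfloor m/(2d)\rfloor\ge m/(4d)$ units. Let $\bar S_1,\dots,\bar S_d$ be the block averages of $S_{ij}$. Let $\hat\xi$ be the average over the remaining units, of which there are at least $m/2$. With $f_h(z)=\sum_lf_{h,l}z^l$ from Lemma 3, define for $h=1,\dots,N$
$$\hat f_h=\sum_{l=0}^df_{h,l}\prod_{l'=1}^l\frac{\bar S_{l'}}a,\qquad I_h=a\hat f_h\,\mathbf 1\{|\hat\xi|\le a/2\},\qquad J=2|\hat\xi|\,\mathbf 1\{\hat\xi<-a/2\}.$$

**Step 3: conditional moments.** In this step we condition on the group. Write $\xi$ for its first stage and $z=\xi/a$. Hoeffding's inequality gives
$$P\big(\pm(\hat\xi-\xi)\ge ay/2\big)\le e^{-4dy^2}\qquad(y>0). \tag{13}$$

The statistic $\hat f_h$ is independent of $\hat\xi$ and has mean $f_h(z)$. Each $\bar S_l/a$ has second moment at most $z^2+1/16$. Since $\|f_h\|\le30e^N$, (11) gives $\sum_l|f_{h,l}|\le30e^{5d/4}$. Hence
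$$(E\hat f_h^2)^{1/2}\le30e^{5d/4}(1+z^2)^{d/2}\le30e^{2d\max\{1,z^2\}}.$$
If $|z|>1$, then $P(|\hat\xi|\le a/2)\le e^{-4dz^2}$ by (13). Therefore
$$EI_h^2\le900a^2e^{4d}\ \text{ for all }z,\qquad|EI_h|\le30ae^{-2d}\ \text{ for }|z|>1. \tag{14}$$
For $|z|\le1$, Lemma 3 gives
$$\xi_-\,P(|\hat\xi|\le a/2)\le EI_h\le\frac{70a}{Nh}+3e^h\xi_-. \tag{15}$$

To bound $J$ from above, let $\zeta=\xi-\hat\xi$. When $J>0$ we have $a/2<|\hat\xi|\le\xi_-+\zeta$. Separating the cases $\zeta\le\xi_-$ and $\zeta>\xi_-$ gives $J\le4\xi_-+4\zeta\mathbf 1\{\zeta>a/4\}$. Since $E\zeta^2\le a^2/16$, the Cauchy–Schwarz inequality and (13) yield
$$EJ\le4\xi_-+ae^{-d/2}.$$

Next we show that $E(I_h+J)\ge\xi_-/2-30ae^{-2d}$.

- If $z\ge0$, this follows from (14), (15) and $J\ge0$.
- If $-1\le z<0$, then $J\ge\xi_-\mathbf 1\{\hat\xi<-a/2\}$. With (15) and (13), $E(I_h+J)\ge\xi_-P(\hat\xi\le a/2)\ge\xi_-/2$.
- If $z<-1$, then $\hat\xi\le\xi/2$ with probability at least $1/2$, and on that event $J\ge\xi_-$. Now use (14).

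**Step 4: the bound on $c$.** Averaging Step 3 over groups gives, for every $h$,
$$\frac c2-30ae^{-2d}\le E_\theta(I_h+J)\le\frac{70a}{Nh}+5e^hc+31ae^{-d/2}. \tag{16}$$
Set
$$\epsilon=t_n\big(2M+30ae^{2d}\sqrt N\big)+30ae^{-2d},\qquad\hat c=\min\Big\{\eta,\ 2\min_{h\le N}(\bar I_h+\bar J+\epsilon)\Big\}.$$

By Chebyshev's inequality, (14) and a union bound, the following hold together with probability at least $1-2\alpha/3$:
$$|\bar J-EJ|\le2Mt_n,\qquad|\bar I_h-EI_h|\le30ae^{2d}\sqrt N\,t_n\ \text{ for all }h\le N.$$
On this event, (16) gives $c\le\hat c$, and also $\hat c\le2E_\theta(I_h+J)+4\epsilon$ for every $h$.

We have $e^{2d}\le n^{1/5}$ and $N\le\log n$, so $\epsilon\lesssim n^{-1/2}+a/N^2$. Moreover $e^{-d/2}\le N^{-2}$ and $a/N\lesssim1/\sigma$. Hence, for every $h\le N$,
$$\hat c\lesssim n^{-1/2}+\frac1{\sigma h}+e^h\eta_0.$$

If $\eta_0=0$, take $h=N$. Otherwise let $\ell'=\log(e+1/(\sigma\eta_0))$ and $h=\min\{N,\lceil\ell'/2\rceil\}$. Then $h\ge\ell/120$, and
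$$e^{h-1}\eta_0\le e^{\ell'/2}\eta_0=(e\eta_0+1/\sigma)\,e^{-\ell'/2}\le e\eta_0+\frac1{\sigma\ell}.$$
Together with $\hat c\le\eta$, this proves (12). ∎

### A.3 Proof of Theorem 3, part 2

The next lemma shows that an exponentially small perturbation upgrades a match of degree $h$ to a match of degree $N$.

**Lemma 4.** *For integers $1\le h\le N$ there are nonnegative measures $\nu$ and $\tilde\nu$ on $[-1,1]$, each of mass at most $2$, that match to degree $N$ and satisfy*
$$\int z_-\,d\nu\le\frac{e^{-h}}N,\qquad\int z_-\,d\tilde\nu\ge\frac{e^{-4}}{14Nh}.$$
*If $h=N$, then $\nu$ can be taken to be supported on $[0,1]$.*

*Proof.* Apply Lemma 1 with $m=h$ and $u=v=1/2$, and rescale the supports by $\delta=e^{-4}h/N$. This gives probability measures $\nu_0$ on $[0,\delta]$ and $\tilde\nu_0$ on $[-\delta,\delta]$ that match to degree $h$, with $\int z_-\,d\tilde\nu_0\ge\delta/(14h^2)$. If $h=N$ we are done.

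Otherwise, let $P$ have degree at most $N$ and satisfy $|P(z)|\le1+N|z|$ on $[-1,1]$. Write $P(z)=P(0)+zW(z)$. For $1/(4N)\le|z|\le1$ we have $|W(z)|\le9N$. For $|z|\le1/(4N)$, (11) gives $|W'(z)|\le2N\|W\|$. So $\|W\|\le9N+\|W\|/2$, that is, $\|W\|\le18N$.

By (11), the coefficient of $z^{l+1}$ in $P$ is at most $18N^{l+1}/l!$ in absolute value. Terms of degree at most $h$ integrate to zero against $\nu_0-\tilde\nu_0$. Hence
$$\Big|\int P\,d(\nu_0-\tilde\nu_0)\Big|\le36\sum_{l\ge h}\frac{(e^{-4}h)^{l+1}}{l!}\le36e^{-4}h\,e^{-4h}e^h\le e^{-h}.$$

Give $C[-1,1]$ the norm $\sup_z|P(z)|/(1+N|z|)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ with $\int(1+N|z|)\,d|\omega|\le e^{-h}$ that agrees with $\nu_0-\tilde\nu_0$ on polynomials of degree at most $N$. Let $\omega=\omega^+-\omega^-$ be its Jordan decomposition. The measures $\nu=\nu_0+\omega^-$ and $\tilde\nu=\tilde\nu_0+\omega^+$ have the stated properties. ∎

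**Proof of Theorem 3(2).** Use the groups $F^z$ with $\gamma=1/2$, and let $\varepsilon=\min\{k_2,1-k_1,k/4\}$. For a measure $\nu$ on $[-1,1]$ of mass at most $\varepsilon$ and a number $\tau\in[0,\varepsilon]$, let $\theta(\nu,\tau)$ be the following mixture:

- the groups $F^z$, weighted by $\nu$;
- groups of always takers, with mass $k_2-\frac12\int(1-z)\,d\nu$;
- groups of never takers, with mass $1-k_1-\frac12\int(1-z)\,d\nu$;
- the group $F^1$, with additional mass $(k-\tau)/2-\int z\,d\nu$;
- the group $F^\dagger$, with mass $(k+\tau)/2$.

Always takers and never takers have $(Y(0),Y(1))=(0,1)$. The masses are nonnegative and sum to one. The mixture has the prescribed $k_1$ and $k_2$, and
$$k\beta=-\tau,\qquad c=\int z_-\,d\nu,\qquad b\mu_1=c-\tau.$$

Now let $\tau=k|\beta|\le C_2R$. Since $R\le2$, we have $\tau\le\varepsilon$ when $C_2$ is small. Moreover $R\le3\max\{n^{-1/2},\,\eta_0,\,\min\{\eta,1/(\sigma\ell)\}\}$, so one of three cases applies.

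**Case 1: $\tau\le3C_2n^{-1/2}$.** Let $\theta=\theta(0,\tau)$ and $\tilde\theta=\theta(0,0)$. Both are monotone, and $\mu_1(\tilde\theta)=0$. The $\chi^2$ divergence between their distributions of $F_i$ is $\tau^2/k$. By Pinsker's inequality, the total variation distance between the laws of the data is at most $\sqrt{n\tau^2/(2k)}$. This is at most $\alpha$ when $C_2$ is small. Validity at $\tilde\theta$ then gives $P_\theta(CS=\{-1\})\le2\alpha$.

**Case 2: $\tau\le3C_2\eta_0$.** Let $\theta=\theta(\tau\delta_{-1},\tau)$. For $C_2\le1/3$ it lies in $\Theta(\eta_0)$, and $\mu_1(\theta)=0$. So $P_\theta(CS=\{-1\})\le\alpha$.

**Case 3: $\tau\le3C_2\min\{\eta,1/(\sigma\ell)\}$.** Put $N=\lceil L\rceil\le m$, $h=\lceil\ell\rceil$ and $a=\alpha e^{-2}\sqrt{N/m}$. Take the measures of Lemma 4 and rescale their supports by $a$.

If $h=N$, then $\int z_-\,d\nu=0$. If $h<N$, then $\ell<L$, so $e^{-h}\le e^{-\ell}\le\sigma\eta_0$. In that case
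$$\int z_-\,d\nu\le\frac{ae^{-h}}N\le\frac{e^{-h}}\sigma\le\eta_0.$$
Since $N\le2L$ and $h\le2\ell$, the integral $\int z_-\,d\tilde\nu$ is at least $1/(\sigma\ell)$ times a positive constant that depends only on $\alpha$.

For small $C_2$ we can therefore multiply both measures by a common factor, at most $\varepsilon/2$, so that $\int z_-\,d\tilde\nu=\tau\le\eta$. Then $\theta=\theta(\nu,\tau)$ lies in $\Theta(\eta_0;k,\beta)$, while $\tilde\theta=\theta(\tilde\nu,\tau)$ lies in $\Theta(\eta)$ and has $\mu_1=0$. The last four components of the two mixtures coincide, because $\nu$ and $\tilde\nu$ match to degree one.

If $N=m$, the two are equivalent by Lemma 2. Otherwise $N\ge\log n$, and we use the standard orthogonal expansion (compare Kania, Wasserman and Balakrishnan, 2025, Lemma 3).

The likelihood ratio of one group's data under $F^z$, relative to $F^0$, is $\prod_j(1+zV_j)$ with $V_j=2\cdot\mathbf 1\{D_j=Z_j\}-1$. Under $F^0$ the $V_j$ are independent symmetric signs, so their products over distinct subsets are orthonormal. The total variation distance for one group is thus at most
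$$\frac12\Big[\sum_{l=N+1}^m\binom ml\Big(\int z^l\,d(\nu-\tilde\nu)\Big)^2\Big]^{1/2}\le\Big[\sum_{l>N}\Big(\frac{ema^2}N\Big)^l\Big]^{1/2}\le\alpha e^{-N}\le\frac\alpha n,$$
where we used $ema^2/N=\alpha^2e^{-3}$. For $n$ groups the distance is at most $\alpha$. Validity at $\tilde\theta$ gives $P_\theta(CS=\{-1\})\le2\alpha$. ∎

### A.4 Proof of Theorem 4

Apply Lemma 1 with $u=1-k$ and $v=k$. As in the proof of Theorem 1, $q(\xi_i)$ has an unbiased estimator. Hence
$$c(\tilde\theta)\le E_{\tilde\theta}\,q(\xi_i)=E_\theta\,q(\xi_i)\le\kappa_0(1-k)+\kappa_1k=H_m(1-k,k).$$

For attainment, weight the groups $F^z$ with $\gamma=1/2$ by the probability measures $\nu$ and $\tilde\nu$ of Lemma 1. Replace their potential outcomes by Bernoulli variables independent of type, with $EY(1)=(1+\beta)/2$ and $EY(0)=(1-\beta)/2$. The IV coefficient is then $\beta$. The law of $(Y,D)$ given $Z$ is still affine in $z$, so the proof of Lemma 2 shows that the two mixtures are equivalent.

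For $\mu_1$, let $X=E_{\tilde\theta}(x_i)_-$ and $X'=E_{\tilde\theta}(w_i)_-$. By (1), (8), (10) and $b=k+c$,
$$1+\mu_1(\tilde\theta)=\frac{k(1+\beta)+2X}{k+X+X'}\le\frac{k(1+\beta)+2H^+}{k+H^+}.$$
The inequality holds because the ratio decreases in $X'$ and, at $X'=0$, increases in $X$. Equality holds for $\theta'$ in the proof of Theorem 1, where $X=H^+$ and $X'=0$. This gives the maximum. Replacing $Y$ by $1-Y$ gives the minimum. ∎
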